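# Moving the Center: Tight Bounds for Fitting a Ball in a Union of Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest $\ell_p$ ball inside one polytope is found by a linear program. We ask how well it can be found inside a union of $k$ polytopes, in arbitrary dimension, when the center is free. Using the best single polytope can lose a factor of $k$. We show that the true loss is exponentially smaller. Fix $k$, and allow each inequality to be violated by an arbitrarily small fixed fraction of the radius. Then, unless P = NP, the best approximation ratio attainable in polynomial time is
$$\Theta\big((\log k)^{\max\{1/p,\,1/2\}}\big).$$
This is $\Theta(\sqrt{\log k})$ for $\ell_2$ and $\ell_\infty$, and $\Theta(\log k)$ for $\ell_1$. The lower bound also holds when no violation is allowed. Polyhedral complexes behave differently. With no violation allowed, they admit a fully polynomial approximation scheme for fixed $k$, while ratio $k^{1-\delta}$ is NP-hard when $k$ is part of the input.

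## 1 Introduction

Given convex polytopes $P_1,\dots,P_k\subset\mathbb R^n$ with union $U$, we study the problem of computing
$$r(U):=\max\{r \mid B_r(c)\subseteq U\text{ for some }c\in\mathbb R^n\},$$
where $B_r(c)$ is the closed $\ell_p$ ball of radius $r$ about $c$. If a classifier has been certified to be constant on $U$, the optimal $c$ is the input for which these certificates prove the most robustness.

Jordan, Lewis and Dimakis [1] studied the version in which the center is given. They solved it efficiently for polyhedral complexes and built the verifier GeoCert on that solution. They also recall that for one polytope the free center costs only a linear program [2]. This leaves the case of a free center and several polytopes. For fixed $k$, any proposed center can be evaluated in polynomial time, so the whole difficulty lies in choosing it.

The good centers form a nonconvex set, and an average of good centers can be useless. We show that after conditioning on a bounded amount of information, independent of the dimension, the average loses at most a logarithmic factor in the radius. The argument examines only boundedly many inequalities at once, so it applies to the solutions of a linear program.

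We prove three things.

- For fixed $k$ and any fixed positive tolerance, ratio $O((\log k)^{\max\{1/p,1/2\}})$ is attainable in polynomial time (Theorem 3.1).
- Improving this ratio by more than an absolute constant is NP-hard, with or without tolerance (Theorem 4.1).
- For polyhedral complexes, without tolerance, every ratio above $1$ is attainable when $k$ is fixed, and ratio $k^{1-\delta}$ is NP-hard when it is not (Theorems 5.1 and 5.2).

## 2 Related Work

**Covering Theorems:** Extending Bang's plank theorem [3], Kadets [4] proved that $r(U)\le\sum_t r(P_t)$ in the Euclidean norm. Hence $k$ linear programs give ratio $k$. A cube cut into $k$ equal slabs shows that this method does no better. The same inequality holds in every norm for coverings by planks [5], and for a class of partitions that includes recursive hyperplane cuts [6]. See [7] for further cases. We know of no earlier ratio better than $k$ for our problem, and of no earlier hardness result for fixed $k$. The Chebyshev center problem of [8] concerns the smallest ball *enclosing* an intersection of balls.

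**Techniques:** Our linear program is an iterated disjunctive hull in the sense of Balas [9], and our main reduction uses variables in the style of Sherali and Adams [10]. Rounding a hierarchy by conditioning is familiar from [11]. We analyze the conditioning with Milliken's Ramsey theorem for trees [12, 13], in a form for chains that also appears in learning theory [14]. The idea of changing the signs of differences in a homogeneous sequence comes from the spreading models of Brunel and Sucheston [15].

## 3 Uncentered Chebyshev Ball

**Notations and Assumptions:** Fix $p\in[1,\infty]$, rational or infinite. Write $\|\cdot\|$ for the $\ell_p$ norm and $\|\cdot\|_*$ for its dual. For $k\ge2$, put
$$\theta:=\max\{1/p,1/2\},\qquad q:=\lfloor\log_2k\rfloor+1.$$
The input polytopes are bounded and have nonempty interior. They are given by $M$ rational inequalities $a\cdot x\le b$ in total, scaled so that $1\le\|a\|_*\le2$. The *slack* of an inequality at $c$ is $b-a\cdot c$. A *tuple* is a choice of one inequality from each polytope.

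For $\eta\in\mathbb R$, let $P_t^\eta$ be obtained by replacing every $b$ with $b+\eta$, and let $U^\eta=\bigcup_tP_t^\eta$. This moves each bounding hyperplane by distance at most $|\eta|$.

For a rational polyhedron $O$, let $\operatorname{est}(O)$ be a number between $\operatorname{dist}(0,O)$ and $2\operatorname{dist}(0,O)$, with $\operatorname{est}(\emptyset)=\infty$. It can be computed in polynomial time by convex programming [16].

**Definition 1.** A ball of radius $\rho$ **$\varepsilon$-fits** if it is contained in $U^{\varepsilon\rho}$. An algorithm has **ratio $K$ at tolerance $\varepsilon$** if it always returns an $\varepsilon$-fitting ball of radius at least $r(U)/K$.

**Theorem 3.1.** *For every fixed $k\ge2$ and $\varepsilon>0$, there is a polynomial-time algorithm with ratio $112\,q^\theta$ at tolerance $\varepsilon$.*

The ratio does not depend on $\varepsilon$. For certification one wants a ball that lies in $U$ itself, and for that purpose the tolerance can be moved to the benchmark.

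**Corollary 3.2.** *For every fixed $k\ge2$ and $\varepsilon>0$, one can find in polynomial time a ball contained in $U$ whose radius is at least $r/(112\,q^\theta)$ whenever $U^{-\varepsilon r}$ contains a ball of radius $r$.*

**Linear Programming Formulation:** We work at one scale at a time. Let $R=\lceil13q^\theta\rceil$, and let $\eta\le1/3$ be the reciprocal of an integer. Let $\mathcal I$ consist of $(-\infty,-3]$, $[7,\infty)$, and the closed intervals of length $\eta$ that subdivide $[-3,7]$.

A *history* $\Gamma$ is a sequence of at most $h$ entries $(\tau,I)$, where $\tau$ is a tuple and $I\in\mathcal I^k$. An entry asserts, for every $t$, that the slack of the $t$-th inequality of $\tau$ lies in $I_t$. Fix a box containing $U$, and let $C_\Gamma$ be the set of its points that satisfy all assertions of $\Gamma$.

A *selection* from $\Gamma$ picks, for each $t$, one assertion about an inequality $a_t\cdot x\le b_t$ of $P_t$ whose interval has a finite right endpoint $E_t$. Different $t$ may use different entries. We *prune* $\Gamma$ if some selection has
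$$\operatorname{est}\{x\mid a_t\cdot x\ge E_t+\eta\ \text{ for all }t\}\le2R.$$
In that case every point of $C_\Gamma$ is within distance $2R$ of a point outside $U$.

The linear program has a weight $\mu_\Gamma\ge0$ and a vector $y_\Gamma\in\mathbb R^n$ for each history:
$$
\begin{aligned}
&\mu_\emptyset=1,\qquad y_\Gamma\in\mu_\Gamma C_\Gamma,\qquad \mu_\Gamma=0\ \text{ if $\Gamma$ is pruned},\\
&(\mu_\Gamma,y_\Gamma)=\sum_{I\in\mathcal I^k}\big(\mu_{\Gamma,(\tau,I)},\,y_{\Gamma,(\tau,I)}\big)\quad\text{for all $\tau$ and all $|\Gamma|<h$.}
\end{aligned}\tag{1}
$$
Here $y\in\mu C_\Gamma$ means that $y$ satisfies the inequalities of $C_\Gamma$ with their right-hand sides multiplied by $\mu$. Because of the box, $\mu_\Gamma=0$ forces $y_\Gamma=0$.

> **Algorithm 1**
>
> 1. Find a feasible solution of (1). If there is none, stop.
> 2. For each history of positive weight, form the candidate $c_\Gamma=y_\Gamma/\mu_\Gamma$.
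> 3. Say that a candidate $c$ *passes* if every tuple $(a_t,b_t)_{t\le k}$ satisfies
> $$\operatorname{est}\{v\mid a_t\cdot(c+v)\ge b_t+4\eta\ \text{ for all }t\}>1.$$
> 4. Return a candidate that passes, if there is one.

A returned point satisfies $B_{1/2}(c)\subseteq U^{4\eta}$. For fixed $k,\eta,h$ there are $O(M^{kh})$ histories, so the running time is polynomial.

**Proposition 3.3.** *There is $h=h(k,\eta)$ such that Algorithm 1 returns a point whenever $U$ contains a ball of radius $2R$. This remains true if some of the polytopes have empty interior.*

The proof is in Appendix A. In outline, a failed candidate supplies a tuple whose slacks are small on average. By Markov's inequality, $q$ samples suffice to make each of its $k$ slacks small at least once. If every candidate fails, Ramsey's theorem gives many failures of the same shape along one history, and we combine samples from different failures into one selection. The samples act in essentially independent directions. Escaping from all the polytopes therefore takes distance only $O(q^\theta)$, so that history should have been pruned.

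## 4 A Matching Lower Bound

**Theorem 4.1.** *Fix $k\ge4$ and let $A=\lfloor\log_4k\rfloor$. A 3-CNF formula can be transformed in polynomial time into $k$ polytopes such that:*

1. *if the formula is satisfiable, then $r(U)\ge A^\theta$;*
2. *otherwise every ball that $\frac12$-fits has radius at most $28$.*

*Hence, unless P = NP, no polynomial-time algorithm has ratio below $A^\theta/28$ at any tolerance $\varepsilon\in[0,\frac12]$.*

In the construction, each of many directions receives one of $A$ labels, and each polytope divides a width budget of $A$ among the labels. If every direction has a definite label, some division accommodates any given vector of norm $A^\theta$. If a direction is spread evenly over the labels, all the polytopes are thin in that direction. The proof is in Appendix B.

## 5 Polyhedral Complexes

Distinct polytopes form a *polyhedral complex* if every nonempty intersection of two of them is a face of both. In particular, their interiors are disjoint. The linear regions of a ReLU network have this property [1]. The construction of Section 4 depends on overlap, and without overlap the logarithmic loss disappears.

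**Theorem 5.1.** *Fix $k$. If $P_1,\dots,P_k$ have pairwise disjoint interiors and $0<\delta<1$, then a ball contained in $U$ of radius at least $(1-\delta)r(U)$ can be found in time polynomial in the input size and $1/\delta$.*

With a given center, complexes remain tractable when $k$ grows [1]. With a free center, the factor $k$ from Kadets' theorem becomes nearly optimal.

**Theorem 5.2.** *Let $k$ be part of the input. For every $\delta\in(0,1)$, attaining ratio $k^{1-\delta}$ at tolerance $0$ is NP-hard, even for polyhedral complexes.*

Both proofs are in Appendix C.

## 6 Conclusion

For fixed $k$ and every fixed tolerance in $(0,\frac12]$, we have determined the approximability of the uncentered Chebyshev ball up to absolute constants, in every $\ell_p$ norm. Two limitations remain. The degree of the polynomial in Theorem 3.1 comes from a Ramsey number, so Algorithm 1 is not practical. Also, for overlapping polytopes at tolerance exactly zero, we prove the lower bound and Corollary 3.2, but not a logarithmic ratio against $r(U)$ itself.

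## References

[1] M. Jordan, J. Lewis, A. G. Dimakis. Provable certificates for adversarial examples: fitting a ball in the union of polytopes. NeurIPS 2019. arXiv:1903.08778.

[2] S. Boyd, L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[3] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.* 2, 1951.

[4] V. Kadets. Coverings by convex bodies and inscribed balls. *Proc. Amer. Math. Soc.* 133, 2005.

[5] K. Ball. The plank problem for symmetric bodies. *Invent. Math.* 104, 1991.

[6] A. Akopyan, R. Karasev. Kadets-type theorems for partitions of a convex body. *Discrete Comput. Geom.* 48, 2012.

[7] G. Ambrus. A generalization of Bang's lemma. arXiv:2201.08823.

[8] Y. Xia, M. Yang, S. Wang. Chebyshev center of the intersection of balls: complexity, relaxation and approximation. arXiv:1901.07645.

[9] E. Balas. Disjunctive programming. *Ann. Discrete Math.* 5, 1979.

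[10] H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 1990.

[11] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.

[12] K. Milliken. A Ramsey theorem for trees. *J. Combin. Theory Ser. A* 26, 1979.

[13] P. Dodos, V. Kanellopoulos. *Ramsey Theory for Product Spaces*. AMS, 2016.

[14] S. Fioravanti, S. Hanneke, S. Moran, H. Schefler, I. Tsubari. Ramsey theorems for trees and a general 'private learning implies online learning' theorem. FOCS 2024.

[15] A. Brunel, L. Sucheston. On B-convex Banach spaces. *Math. Systems Theory* 7, 1974.

[16] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.* 58, 1976.

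[18] H. Edelsbrunner, J. O'Rourke, R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.* 15, 1986.

## A Proofs of Correctness for Algorithm 1

### A.1 Two standard tools

Let $\mathbb T_h$ be the complete $D$-ary tree with $h$ levels. Write $u\to_iw$ if $w$ is the $i$-th child of $u$ or a descendant of that child. A *chain* $u_1\to_{i_1}u_2\to_{i_2}\cdots\to_{i_{l-1}}u_l$ has *type* $(i_1,\dots,i_{l-1})$. A *strong subtree* with $g$ levels is the image of a map $\mathbb T_g\to\mathbb T_h$ that preserves every relation $\to_i$ and sends each level into a single level.

We use the following finite form of Milliken's theorem [12, 13]. Given $D\ge2$, $l\le g$ and a finite number of colors, let $h$ be large enough. Then every coloring of the $l$-level strong subtrees of $\mathbb T_h$ is constant on those contained in some $g$-level strong subtree.

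**Lemma A.1.** *Given $D\ge2$, $l\le g$ and a finite number of colors, let $h$ be large enough. For every coloring of the $l$-node chains of $\mathbb T_h$, there is a $g$-level strong subtree in which the color of such a chain depends only on its type.*

*Proof.* Color each $l$-level strong subtree by the list of colors of its root-to-leaf chains, indexed by type, and apply Milliken's theorem. Every $l$-node chain in the resulting tree can be completed, using the same levels, to an $l$-level strong subtree of it. ∎

The second tool is the cotype inequality for the dual norm.

**Lemma A.2.** *For $\psi_1,\dots,\psi_q\in\mathbb R^n$,*
$$\sum_j\|\psi_j\|_*\le\sqrt2\,q^\theta\max_{\sigma\in\{\pm1\}^q}\Big\|\sum_j\sigma_j\psi_j\Big\|_*.$$

*Proof.* Let $Y$ be the maximum, let $s$ be the dual exponent, and let $\sigma$ be uniformly random.

If $s=\infty$, then $\theta=1$, and each $\psi_j=\mathbb E[\sigma_j\sum_i\sigma_i\psi_i]$ has norm at most $Y$.

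If $2\le s<\infty$, then $\mathbb E|\sum\sigma_jx_j|^s\ge(\sum x_j^2)^{s/2}\ge\sum|x_j|^s$ for real $x_j$. Summing over coordinates gives $Y^s\ge\sum\|\psi_j\|_s^s$, and Hölder's inequality finishes this case.

If $s<2$, use Khinchin's inequality $\mathbb E|\sum\sigma_jx_j|\ge(\sum x_j^2/2)^{1/2}$ [17] and Minkowski's inequality:
$$\sqrt2\,Y\ge\Big\|\Big(\sum_j\psi_j^2\Big)^{1/2}\Big\|_s\ge\Big(\sum_j\|\psi_j\|_s^2\Big)^{1/2}.$$
Now apply Cauchy–Schwarz. ∎

### A.2 What one failure provides

Fix a solution of (1), and a history $\Gamma$ of positive weight with $|\Gamma|<h$ whose candidate fails. Then there are a tuple $\tau=(a_t,b_t)_t$ and a vector $v$ with $\|v\|\le1$ such that, writing $\gamma_t=a_t\cdot v\in[-2,2]$,
$$b_t-a_t\cdot c_\Gamma\le\gamma_t-4\eta\qquad\text{for all }t.\tag{2}$$
For this $\tau$, call the extensions $\Gamma,(\tau,I)$ of positive weight the *successors* of $\Gamma$. Let $m_t$ be the least right endpoint of $I_t$ among them.

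**Lemma A.3.** *Every $m_t$ is finite. There are successors $\Gamma_1,\dots,\Gamma_q$ with the following property. For each $t$ with $m_t>-3$, there is an index $j(t)$ such that the interval $I_t$ in the last entry of $\Gamma_{j(t)}$ has a finite right endpoint $e_t$ satisfying*
$$e_t\le2\gamma_t-m_t-6\eta.\tag{3}$$

*Proof.* Draw a successor with probability proportional to its weight, and let $S_t$ be the slack of $(a_t,b_t)$ at its candidate. By (1) and (2), we have $S_t\in I_t$ and $\mathbb ES_t\le\gamma_t-4\eta<7$. So $m_t$ is finite.

Suppose $m_t>-3$. Then no successor has $I_t=(-\infty,-3]$, and
$$S_t-m_t+\eta\ge0,\qquad \mathbb E[S_t-m_t+\eta]\le\gamma_t-m_t-3\eta.$$
By Markov's inequality, $S_t\le2\gamma_t-m_t-7\eta$ with probability at least $1/2$. This bound is less than $7$, so in that event $I_t$ has length $\eta$ and (3) holds.

Draw $q$ successors independently. The probability that some such $t$ misses its event in all $q$ draws is at most $k2^{-q}<1$. ∎

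### A.3 Proof of Proposition 3.3

**Feasibility.** Let $B_{2R}(c^*)\subseteq U$. For each input inequality, fix one interval of $\mathcal I$ containing its slack at $c^*$. Set $(\mu_\Gamma,y_\Gamma)=(1,c^*)$ if every assertion of $\Gamma$ uses the fixed interval, and $(0,0)$ otherwise.

No history of weight $1$ is pruned. Otherwise some $c^*+x$ with $\|x\|\le2R$ would violate an inequality of every polytope. The other constraints of (1) are immediate.

Now take any solution of (1), and suppose that all its candidates fail. We derive a contradiction when $h$ is large in terms of $k$ and $\eta$.

**A tree of failures.** Put $D=q+k$. Assign histories of positive weight to the nodes of $\mathbb T_h$, starting with the empty history at the root. At each node $u$, apply Section A.2 to obtain normals $a_{u,t}$ and a vector $v_u$. Give its first $q$ children the successors from Lemma A.3. Give child $q+t$ a successor attaining $m_t$. Different children may receive the same history.

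**Making the failures alike.** Let $\delta>0$ be small in terms of $k$ and $\eta$. Constants in $O(\delta)$ depend only on $k$. We apply Lemma A.1 three times, each time with a number of colors bounded in terms of $k,\eta,\delta$. We choose $h$ so that the last subtree has $3q+k+2$ levels.

First color each node by its data $m_t,j(t),e_t$, which range over finite sets, and by its numbers $\gamma_t$ rounded to precision $\delta$. Pass to a monochromatic subtree. From now on, $m_t,j(t),e_t,\gamma_t$ denote the data of one fixed node of this subtree.

Next color each two-node chain $(u,w)$ by all the numbers $a_{w,t}\cdot v_u$ and $a_{u,t}\cdot v_w$, rounded in the same way. We obtain a subtree and numbers $\alpha_t,\beta_{t,i}\in[-2,2]$ such that, throughout the subtree,
$$
\begin{aligned}
a_{u,t}\cdot v_u&=\gamma_t+O(\delta),\\
a_{w,t}\cdot v_u&=\alpha_t+O(\delta)&&\text{if }u\to_1w,\\
a_{u,t}\cdot v_w&=\beta_{t,i}+O(\delta)&&\text{if }u\to_iw.
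\end{aligned}\tag{4}
$$

Call $t$ *free* if $m_t\le\alpha_t-3\eta$, and *active* otherwise. An active $t$ has $m_t>-3$, since $\eta\le1/3$. Define
$$(i(t),E_t)=\begin{cases}(q+t,\ m_t)&\text{if $t$ is free},\\ (j(t),\ e_t)&\text{if $t$ is active}.\end{cases}$$
By this definition and (3),
$$E_t\le\begin{cases}\alpha_t-3\eta&\text{if $t$ is free},\\ \alpha_t+2(\gamma_t-\alpha_t)-3\eta&\text{if $t$ is active}.\end{cases}\tag{5}$$

Consider a chain $n_1,\dots,n_{D+1}$ of type $(1,2,\dots,D)$ in the subtree. For each $i$, the history at $n_{D+1}$ extends the history at the $i$-th child of $n_i$ in the original tree. It therefore contains the selection with normals $a_{n_{i(t)},t}$ and endpoints $E_t$. It has positive weight, so it is not pruned, and
$$\max_{\|x\|\le R}\ \min_t\ \big(a_{n_{i(t)},t}\cdot x-E_t\big)<\eta.$$
The minimax theorem gives a probability vector $\lambda\in\mathbb R^k$ with
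$$R\,\Big\|\sum_t\lambda_ta_{n_{i(t)},t}\Big\|_*\le\sum_t\lambda_tE_t+\eta.\tag{6}$$
Color the chain by one such $\lambda$, rounded to precision $\delta$, and give chains of other types a dummy color. After the third application of Lemma A.1, a single probability vector $\lambda$ satisfies (6), up to an error $O(\delta)$, for every chain of type $(1,\dots,D)$.

**Combining the failures.** In the last subtree, follow a path with nodes
$$o,\quad u_1,w_1,u_1',\quad\dots,\quad u_q,w_q,u_q',\quad z_1,\dots,z_{k+1}.$$
The path leaves $o$ and each $w_j$ in direction $1$. It leaves $u_j$ and $u_j'$ in direction $j$, and it leaves $z_t$ in direction $q+t$ for $t\le k$.

For $\sigma\in\{\pm1\}^q$, choose $u_j'$ when $\sigma_j=1$ and $u_j$ when $\sigma_j=-1$, and append $z_1,\dots,z_{k+1}$. This is a chain of type $(1,\dots,D)$. Let $\Phi_\sigma$ be the vector inside the norm in (6) for this chain, and let $X=\max_\sigma\|\Phi_\sigma\|_*$. Then
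$$RX\le\sum_t\lambda_tE_t+\eta+O(\delta).\tag{7}$$

We bound the right-hand side in terms of $X$. Evaluating any $\Phi_\sigma$ on $v_o$ and using (4) gives
$$\sum_t\lambda_t\alpha_t\le X+O(\delta).\tag{8}$$

Let $J_j$ be the set of active $t$ with $j(t)=j$, and put
$$\psi_j=\sum_{t\in J_j}\lambda_t\,(a_{u_j',t}-a_{u_j,t}).$$
Since $\Phi_\sigma-\Phi_{-\sigma}=\sum_j\sigma_j\psi_j$, Lemma A.2 gives
$$\sum_j\|\psi_j\|_*\le2\sqrt2\,q^\theta X.\tag{9}$$

Evaluate $\psi_j$ on $v_{u_j'}-v_{w_j}$, which has norm at most $2$. By (4), the normal $a_{u_j',t}$ takes the value $\gamma_t-\alpha_t+O(\delta)$ on this vector. The normal $a_{u_j,t}$ takes the value $\beta_{t,j}-\beta_{t,j}+O(\delta)=O(\delta)$. Hence
$$\sum_{t\in J_j}\lambda_t(\gamma_t-\alpha_t)\le2\|\psi_j\|_*+O(\delta).\tag{10}$$

Substituting (5), (8), (10) and (9) into (7) gives
$$RX\le\big(1+8\sqrt2\,q^\theta\big)X-2\eta+O(\delta).$$
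But $X\ge0$ and $R\ge13q^\theta>1+8\sqrt2\,q^\theta$. This is a contradiction for small $\delta$. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 3.2

Choose $\eta\le\varepsilon/8$. Standard bounds for rational polytopes give $2^{-L}\le r(P_1)\le r(U)\le2^L$, with $L$ polynomial in the input size. Run Algorithm 1 with unit of length $s$, for each of the polynomially many powers of two $s\in[2^{-L}/(4R),\,2^L]$. Return the largest ball found.

Every ball found has radius $s/2$ and lies in $U^{4\eta s}$, so it $\varepsilon$-fits. By Proposition 3.3, the run with $2Rs\le r(U)<4Rs$ succeeds. Its radius exceeds $r(U)/(8R)$, and $8R\le112q^\theta$. This proves the theorem.

For the corollary, apply the run at scale $s$ to the polytopes $P_t^{-4\eta s}$. Every ball found now lies in $U$. Suppose $U^{-\varepsilon r}$ contains a ball of radius $r\ge2^{-L}$. The run with $2Rs\le r<4Rs$ succeeds, because $4\eta s\le\varepsilon r$. For smaller $r$, a ball of radius $2^{-L}/2$ in $P_1$, found by linear programming, suffices. ∎

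## B Proof of the Lower Bound

We prove Theorem 4.1. Let $d$ be the least nonnegative integer with $(2/3)^d\le1/A$. Put $\delta=2^{-d-2}$ and $\Lambda=16A^22^d$. These are constants.

**Fractional assignments.** Introduce a coordinate $\pi_\omega$ for every sequence $\omega$ of at most $d$ literals. Let $Q$ be the polytope defined by $|\pi_\emptyset-1|\le\delta$, by $\pi_\omega\ge-\delta$ for all $\omega$, and by
$$|\pi_{\omega x}+\pi_{\omega\bar x}-\pi_\omega|\le\delta,\qquad \sum_{\ell\in C}\pi_{\omega\ell}\ge\pi_\omega-\delta$$
for all $|\omega|<d$, all variables $x$ and all three-literal clauses $C$. It is bounded, and $\pi_\omega=2^{-|\omega|}$ is an interior point.

A *test* $T$ is a complete binary decision tree of depth $d$ on the variables, with leaves labeled in $\{1,\dots,A\}$. Repeated queries are allowed. Identify each leaf with the sequence of literals leading to it. Define the linear map $y_T$ by letting $y_T(\pi)_i$ be the sum of $\pi_\omega$ over the leaves labeled $i$. There are polynomially many tests.

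**Lemma B.1.** *If the formula is unsatisfiable, then for every $\pi\in Q$ some test has $y_T(\pi)_i\le4/A$ for all $i$.*

*Proof.* Given $\omega$ with $|\omega|<d$, set each variable by making true the literal $\ell$ with the larger value of $\pi_{\omega\ell}$, breaking ties arbitrarily. Some clause is false. One of its literals $\ell$ has $\pi_{\omega\ell}\ge(\pi_\omega-\delta)/3$, and so
$$\pi_{\omega\ell}\le\pi_{\omega\bar\ell}\le\tfrac23\pi_\omega+\tfrac43\delta.$$
Build the tree by querying this variable at $\omega$.

Each leaf has value at most $(2/3)^d+4\delta\le2/A$. The leaf values sum to at most $1+2^d\delta=5/4$, so their positive parts sum to at most $3/2$. Assign the leaves one at a time to the label whose sum of positive parts is currently smallest. Every label ends with total at most $3/(2A)+2/A\le4/A$. ∎

**Directions.** Repeat tests until their number $N$ is a power of two. We need a rational basis $(g_T)_T$ of $\mathbb R^N$ with
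$$\tfrac12\le\|g_T\|_*\le1,\qquad \sum_T|g_T\cdot\xi|^{1/\theta}\le\|\xi\|^{1/\theta}\quad\text{for all }\xi.\tag{11}$$
For $p\le2$, use the coordinate vectors. For $p>2$, use the rows of a Hadamard matrix, multiplied by a rational number between $\frac12N^{1/p-1}$ and $N^{1/p-1}$. Then $\sum_T(g_T\cdot\xi)^2\le N^{2/p-1}\|\xi\|_2^2\le\|\xi\|_p^2$.

**The polytopes.** For each $z\in\mathbb Z_{\ge0}^A$ with $\sum_iz_i\le A$, let
$$P_z=\big\{(\Lambda\pi,\xi)\ \big|\ \pi\in Q,\ \ |g_T\cdot\xi|\le2+z\cdot y_T(\pi)\text{ for all }T\big\}.$$
These polytopes are bounded and have nonempty interior. There are $\binom{2A}{A}\le4^A\le k$ of them, and we repeat one to reach exactly $k$. As a function of $\Lambda\pi$, the form $z\cdot y_T(\pi)$ has dual norm at most
$$A2^d/\Lambda=1/(16A).\tag{12}$$

**Satisfiable formulas.** Fix a satisfying assignment. Let $\pi^*_\omega$ be $1$ if all literals of $\omega$ are true, and $0$ otherwise. Then $\pi^*$ satisfies the constraints of $Q$ even with $\delta$ replaced by $0$. Each $y_T(\pi^*)$ is the indicator vector of one label $i(T)$.

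Let $(\Lambda\pi,\xi)$ be within distance $A^\theta\le A$ of $(\Lambda\pi^*,0)$. Each constraint of $Q$ has at most four terms, and $4A/\Lambda\le\delta$, so $\pi\in Q$.

Let $\zeta_i$ be the largest value of $|g_T\cdot\xi|$ over tests with $i(T)=i$, or $0$ if there are none. By (11), $\sum_i\zeta_i^{1/\theta}\le A$. Hölder's inequality gives $\sum_i\zeta_i\le A$, so $z_i=\lfloor\zeta_i\rfloor$ defines one of our polytopes. By (12), every test satisfies
$$|g_T\cdot\xi|<1+z_{i(T)}=1+z\cdot y_T(\pi^*)\le2+z\cdot y_T(\pi).$$
Thus the point lies in $P_z$, and $r(U)\ge A^\theta$.

**Unsatisfiable formulas.** Suppose the ball of radius $\rho$ about $(\Lambda\pi,\xi)$ lies in $U^{\rho/2}$. The inequalities of $Q$ are common to all the polytopes, and each has moved by distance at most $\rho/2$. The center therefore satisfies the original inequalities, so $\pi\in Q$.

Take $T$ from Lemma B.1. Then $z\cdot y_T(\pi)\le4$ for every $z$. The ball contains a point $(\Lambda\pi,\xi')$ with $|g_T\cdot\xi'|\ge\rho\|g_T\|_*$. This point lies in some $P_z^{\rho/2}$, so (12) gives
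$$\rho\|g_T\|_*\le6+\frac\rho2\Big(\|g_T\|_*+\frac1{16}\Big).$$
Since $\|g_T\|_*\ge1/2$, we get $7\rho/32\le6$, and hence $\rho\le28$. ∎

## C Proofs about Polyhedral Complexes

### C.1 Proof of Theorem 5.1

**Obstacles.** By linear programming, find a hyperplane weakly separating each pair of polytopes. Let $d=\binom k2$, and let $\Pi:\mathbb R^n\to\mathbb R^d$ list the linear forms of these hyperplanes.

Let $G$ be a closed full-dimensional cell of their arrangement. Its interior meets at most one $P_t$. If it meets none, call $G$ an *obstacle*. If it meets $P_t$, take as obstacles the full-dimensional sets $G\cap\{a\cdot x\ge b\}$, where $a\cdot x\le b$ ranges over the inequalities of $P_t$.

The union of the obstacles is the closure of $\mathbb R^n\setminus U$. So for $r>0$, we have $B_r(c)\subseteq U$ exactly when $\operatorname{dist}(c,O)\ge r$ for every obstacle $O$. There are at most $2^dM$ obstacles, each defined by at most $d+1$ inequalities.

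**Approximating the distances.** For each linearly independent set of the outer normals defining $O$, consider the cone it generates. Choose rational vectors $g$ in this cone with $\|g\|_*\le1$, such that every unit vector of the cone is within $\delta$ of one of them in the dual norm. Each $g$ comes with an inequality $g\cdot x\le\beta$, valid on $O$, obtained from the same nonnegative combination of the defining inequalities. Let $\mathcal L_O$ be the resulting list.

These lists can be built in polynomial time. Each cone has dimension at most $d+1$, and the dual norm is within a factor $\sqrt n$ of the Euclidean norm. So we can lay a grid of mesh $\delta/\operatorname{poly}(n)$ in an orthogonal basis of its span. In each grid box near the unit ball that meets the cone, we find a point of the cone by linear programming, and we keep it if its norm is certified to be at most $1$.

Let $c\notin O$ have nearest point $x^*\in O$. By separation, some $g^*$ in the normal cone at $x^*$ has $\|g^*\|_*=1$ and $g^*\cdot(c-x^*)=\operatorname{dist}(c,O)$. By Carathéodory's theorem, $g^*$ lies in the cone of independent normals that are tight at $x^*$. The inequality of the nearby vector $g$ in that cone is also tight at $x^*$. Hence
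$$(1-\delta)\operatorname{dist}(c,O)\le\max_{(g,\beta)\in\mathcal L_O}(g\cdot c-\beta)\le\operatorname{dist}(c,O).$$
The upper bound holds for $c\in O$ too. It therefore suffices to maximize $r$ subject to the following condition: for every $O$, at least one member of $\mathcal L_O$ satisfies $g\cdot c-\beta\ge r$.

**Resolving the choices.** Each obstacle has at most one inequality that does not come from a separating hyperplane. After scaling, each of its alternatives therefore reads either
$$0\le f(\Pi c,r)\qquad\text{or}\qquad a\cdot c\le f(\Pi c,r),$$
where $f$ is affine and $a$ depends only on the obstacle.

In $\mathbb R^{d+1}$, form the arrangement of the hyperplanes $f=0$ for alternatives of the first kind, and $f=f'$ for pairs of the second kind. It has polynomially many relatively open faces, and they can be enumerated in polynomial time [18].

On each face, choose one alternative per obstacle. Take one of the first kind that holds there, if possible. Otherwise take one of the second kind with the largest $f$. Discard the face if neither is available. If $(\Pi c,r)$ lies in the face and $(c,r)$ satisfies any alternative for an obstacle, then it satisfies the chosen one.

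For each face, maximize $r$ subject to its chosen inequalities. Every solution of these linear programs satisfies the condition above, and every pair satisfying the condition is feasible for one of them. The best solution gives the required ball. ∎

### C.2 Proof of Theorem 5.2

Take a 3-CNF formula with $\nu$ variables and $m$ clauses, each on three distinct variables. Put $S=(5m)^{\lceil1/\delta\rceil}$ and $W=2S+2$. Divide the box $[-W,W]^\nu\times[0,2S]$, with coordinates $(x,z)$, into $S$ slabs of height $2$. Assign the clauses to the slabs cyclically, and represent literals by the linear forms $\pm x_i$.

In a slab with middle height $z_0$ and literals $\ell_1,\ell_2,\ell_3$, consider the six functions
$$f_0=0,\qquad f_j=\ell_j(x)-1\quad(j=1,2,3),\qquad f_\pm=\pm(W+1)(z-z_0)-1.$$
Split the slab into the six closed cells on which each function is largest, and discard the cell of $f_0$.

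Two cells of one slab meet where their functions agree, which is a face of both. On the top of a slab $f_+$ is strictly largest, and on the bottom $f_-$ is. Thus cells of adjacent slabs meet only in a whole common facet. We obtain a polyhedral complex with $k=5S$ cells.

If the formula is satisfiable, set $x_i=\pm(S+2)$ according to a satisfying assignment, and set $z=S$. The $\ell_\infty$ ball of radius $S$ about this point lies in the box. Throughout it, each clause has a literal of value at least $2$, so $f_0$ is never largest. This ball contains the $\ell_p$ ball of the same radius, so $r(U)\ge S$.

If the formula is unsatisfiable, then for every $x$ some clause has all three literal values at most $0$. At the middle height of each slab carrying that clause, $f_0$ is strictly largest, so that point is outside $U$. These heights are spaced $2m$ apart. Hence $U$ contains no vertical segment of length $2m$, and $r(U)<m$.

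Since $k^{1-\delta}\le S/m$, an algorithm with ratio $k^{1-\delta}$ distinguishes the two cases. ∎
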